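\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{An Elementary Proof of the Left Large Deviation Law\\ for the Maximum Eigenvalue of Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $M\times N$ matrix with independent standard real ($\beta=1$) or complex ($\beta=2$) Gaussian entries, with $c=N/M\le 1$ bounded away from zero. Vivo, Majumdar and Bohigas found by a Coulomb gas calculation that, for fixed $\zeta>0$, all eigenvalues of $X^\dagger X$ lie below $\zeta N$ with probability $\sim\exp[-\frac{\beta}{2}N^2\Phi_-]$, and they computed the rate function $\Phi_-$. We give a short proof of this law which uses no large deviation principle, no potential theory and no singular integral equation. We reduce $X$ to a bidiagonal matrix with independent entries. Bounding its row and column sums gives a lower bound on the probability, and Markov's inequality gives a matching upper bound. One argument covers $c=1$ and $c<1$, and it yields both $\Phi_-$ in closed form and the limiting density of the constrained eigenvalues.
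\end{abstract}

\maketitle

\section{Introduction}

Suppose that $N$ quantities are measured on each of $M$ samples and that the results are stored in an $M\times N$ matrix $X$. Principal component analysis looks for eigenvalues of $W=X^\dagger X$ that stand out from the rest. The reference model, in which the data are pure noise, is the Wishart ensemble \cite{Wishart}. There $X$ has density proportional to $\exp[-\frac{\beta}{2}\tr X^\dagger X]$, with real ($\beta=1$) or complex ($\beta=2$) entries. We take $M\ge N\ge 2$ and write
\begin{equation}
c=\frac NM,\qquad \alpha=\frac1c-1,\qquad x_\pm=\Big(\frac1{\sqrt c}\pm1\Big)^2 .
\end{equation}
For $M<N$ one exchanges the two dimensions, since $X^\dagger X$ and $XX^\dagger$ have the same nonzero eigenvalues.

For large $N$ the eigenvalues of $W/N$ fill the interval $[x_-,x_+]$ and have mean $1/c$ \cite{MP}. The largest eigenvalue $\lambda_{\max}$ of $W$ is typically within $O(N^{1/3})$ of $x_+N$, with Tracy--Widom fluctuations \cite{Johansson,Johnstone}. How unlikely is it that $\lambda_{\max}\le\zeta N$ for some fixed $\zeta<x_+$, and what does the spectrum look like when this happens?

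Vivo, Majumdar and Bohigas \cite{VMB} answered both questions by adapting the Coulomb gas method of Dean and Majumdar \cite{DM}. They applied steepest descent to a functional integral, solved the resulting singular integral equation, and evaluated the energy of the solution. The rigorous versions of this route start from the large deviation theory of the empirical spectral measure \cite{BAG,HP,Johansson} and then solve a constrained equilibrium problem. Wang and Zeng \cite{WZ} have recently carried this out in great generality. Their treatment includes $c=1$, which, as they point out, is not covered by \cite{HP}. The energy of a gas with a hard wall has been put into compact form in related settings \cite{KPC,CFLV}, and full asymptotic expansions are known for regular analytic potentials \cite{BG}. All these works analyze $N$ strongly interacting eigenvalues.

The purpose of this paper is to obtain the results of \cite{VMB} from independent random variables and one-variable calculus. To state them, let $0<\zeta\le x_+$ and $r=\sqrt\zeta$. The cubic
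\begin{equation}\label{cubic}
w^3-(\zeta+2\alpha+4)\,w+2\alpha r
\end{equation}
is convex on $[0,r]$, nonnegative at $0$ and negative at $r$. It therefore has exactly one root $w$ in $[0,r)$. Put
\begin{equation}\label{star}
a_*=\frac{r+w}2,\qquad b_*=\frac{r-w}2,\qquad \mu_*=\frac1{b_*}-b_* .
\end{equation}

\medskip\noindent{\bf Theorem 1.} {\it For $0<\zeta\le x_+$, uniformly as long as $c$ and $\zeta$ are bounded away from zero,
\begin{equation}\label{main}
\log\Prob[\lambda_{\max}\le\zeta N]=-\frac\beta2N^2\,\Phi_-(x_+-\zeta;c)+O(N),
\end{equation}
where}
\begin{equation}\label{Phi}
2\Phi_-(x_+-\zeta;c)=(1+\alpha)^2\log\Big(1+\frac{\mu_*}{a_*}\Big)+\log\Big(1+\frac{\mu_*}{b_*}\Big)
-\alpha^2\log\Big(1+\frac{\mu_*}{r}\Big)-\mu_*a_*b_*(r+3\mu_*).
\end{equation}

\medskip\noindent{\bf Theorem 2.} {\it Let $N\to\infty$ with $N/M\to c\in(0,1]$, and fix $0<\zeta\le x_+$. Conditionally on $\lambda_{\max}\le\zeta N$, the empirical distribution of the eigenvalues of $W/N$ converges weakly, in probability and on average, to the density}
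\begin{equation}\label{density}
\hat f(x)=\frac{r(r+\mu_*)-x}{2\pi x}\sqrt{\frac{x-w^2}{\zeta-x}},\qquad w^2<x<\zeta .
\end{equation}

\medskip
For $\zeta>x_+$ both results hold with $\zeta$ replaced by $x_+$ in the formulas. The choice $\zeta=1/c$ shows that all eigenvalues lie below their mean $N/c$ with probability $\exp[-\frac\beta2N^2\Phi_-(\frac2{\sqrt c}+1;c)+O(N)]$. For $c=1$ this is $\exp[-\beta(\log2-\frac{33}{64})N^2+O(N)]$.

The idea of the proof is simple. A long bidiagonal matrix with constant positive entries $a$ and $b$ has norm close to $a+b$. For slowly varying entries, the global constraint on the norm should therefore become the local constraint $a+b\le r$. The cheapest way to meet it can be found one row at a time.

Several ingredients come from earlier work. The bidiagonal model is due to Silverstein \cite{Silverstein}, who combined it with Gershgorin's row sum bound, and for general $\beta$ to Dumitriu and Edelman \cite{DE}. In \cite{VMB} it serves only for simulations. Upper bounds on left tails by test vectors appear in \cite{RRV,LR}, and lower bounds by forcing entries to be small in \cite{LR,BGHK}. The finite $N$ bounds of \cite{LR,BGHK}, which are the closest to ours in method, have unspecified constants in the exponent. Sharp constants were obtained in \cite{BBBK} in a range of moderate deviations. Large deviations at speed $N$ are read off from independent tridiagonal entries in \cite{GNR}, and a saddle point for slowly varying entries is used in \cite{BMW}. The spectral density of a slowly varying tridiagonal matrix is well known to be a mixture of arcsine laws \cite{KVA}. What we add is a choice of thresholds and weights for which the two elementary bounds agree at order $N^2$, for every position of the barrier.

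Section \ref{sec:prelim} recalls the bidiagonal model and gives two estimates for a single entry. Section \ref{sec:proof} proves both theorems, with an error $O(N\log N)$ in \eqref{main}, which is all that the large deviation law requires. Section \ref{sec:compare} checks that our formulas are those of \cite{VMB}, and Section \ref{sec:concl} concludes. The Appendix removes the factor $\log N$.

\section{Wishart and Bidiagonal Matrices: Preliminaries}\label{sec:prelim}

Throughout, $n=\beta N/2$ and $\|\cdot\|$ is the operator norm. The letter $C$ denotes constants that depend only on $\beta$ and on positive lower bounds for $c$ and $\zeta$.

\subsection{The bidiagonal model}

Multiply $X$ on the left by an orthogonal or unitary matrix which depends only on the first column and turns that column into $(\text{its norm},0,\dots,0)^T$. Then act on the last $N-1$ columns so as to do the same to the rest of the first row. The two norms are independent, with the laws of $\chi_{\beta M}/\sqrt\beta$ and $\chi_{\beta(N-1)}/\sqrt\beta$. By invariance of the Gaussian law, the remaining $(M-1)\times(N-1)$ block is again Gaussian and is independent of them. Iterate, discard the $M-N$ zero rows, reflect in the antidiagonal and divide by $\sqrt N$.

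Say that a random variable has \emph{type $p$} if it has the law of $\chi_{2np}/\sqrt{2n}$. We have shown that the eigenvalues of $W/N$ are distributed as those of $B^TB$, where
\begin{equation}\label{B}
B=\begin{pmatrix}\xi_1&\eta_1&&\\&\xi_2&\ddots&\\&&\ddots&\eta_{N-1}\\&&&\xi_N\end{pmatrix},
\qquad \xi_k\text{ of type }\frac kN+\alpha,\qquad \eta_k\text{ of type }\frac kN ,
\end{equation}
and all entries are independent. The event $\lambda_{\max}\le\zeta N$ becomes
\[
\cE=\{\|B\|\le r\}.
\]
From now on we use only \eqref{B}. For every $\beta>0$ the eigenvalues of $NB^TB$ form the $\beta$-Laguerre ensemble \cite{DE}, so the proofs cover that ensemble too.

\subsection{A single entry}

Let $h(t)=t-1-\log t\ge0$, and define
\[
I_p(x)=p\,h(x^2/p)=x^2-p-p\log\frac{x^2}p,\qquad
\gamma(y)=\int_0^\infty e^{-yh(t)}\,\frac{dt}t=e^yy^{-y}\Gamma(y).
\]
Since $h\ge0$, the function $\gamma$ is decreasing. A variable $\xi$ of type $p$ has density proportional to $x^{2np-1}e^{-nx^2}$, so its law is
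\begin{equation}\label{law}
\frac{2}{\gamma(np)}\,e^{-nI_p(x)}\,\frac{dx}x,\qquad x>0 .
\end{equation}
We claim that if $v>0$, $\mu\ge0$ and $v(v+\mu)=p$, then
\begin{align}
\Prob[\xi\le v]&\ge\frac{e^{-nI_p(v)}}{np\,\gamma(np)},\label{onelow}\\
\E\exp\big[n(\xi-v)^2-2n\mu(\xi-v)\big]&\le2\,e^{-nI_p(v)}.\label{oneup}
\end{align}
For \eqref{onelow}, insert into \eqref{law} the bound $e^{-nI_p(x)}\ge e^{-nI_p(v)}(x/v)^{2np}$, valid for $x\le v$. For \eqref{oneup}, the identity
\[
I_p(x)=I_p(v)+(x-v)^2-2\mu(x-v)+2p\,h(x/v)
\]
shows that the expectation equals $2e^{-nI_p(v)}\gamma(2np)/\gamma(np)$.

\section{The Optimal Profile and Two Matching Bounds}\label{sec:proof}

\subsection{The profile}

Let $r>0$ be arbitrary. For $0<s\le1$ and $\mu\ge0$, let $a$ and $b$ be the positive solutions of
\begin{equation}\label{profile}
a(a+\mu)=s+\alpha,\qquad b(b+\mu)=s .
\end{equation}
Both increase with $s$, and both decrease strictly to $0$ as $\mu$ grows. Let $\mu(s)$ be the least $\mu\ge0$ for which $a+b\le r$. Call the corresponding solutions $a(s)$ and $b(s)$, and put
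\[
J(s)=I_{s+\alpha}(a(s))+I_s(b(s)).
\]
These are the Lagrange conditions for minimizing $I_{s+\alpha}(a)+I_s(b)$ subject to $a+b\le r$, although we shall not need this fact.

By construction $\mu(s)$ is nondecreasing, and $\mu$, $a$, $b$ are continuous in $(s,\alpha)$. Moreover
\begin{equation}\label{slack}
a+b=\min\big(r,\sqrt{s+\alpha}+\sqrt s\,\big),\qquad \mu(a+b)=\mu r,\qquad a-b=\frac{\alpha}{a+b+\mu},
\end{equation}
where the last identity is the difference of the two equations \eqref{profile}. Thus $a+b$ is nondecreasing and $a-b\ge0$ is nonincreasing, so $b$ is nondecreasing. Adding the two equations gives $\mu r\le2+\alpha$. For every $\zeta\ge x_+$ we have $\mu\equiv0$, and the profile is the same as for $\zeta=x_+$.

Write $a_k,b_k,\mu_k$ for the values at $s=k/N$. Let $\bar B$ be the matrix \eqref{B} with $a_k,b_k$ in place of $\xi_k,\eta_k$. The total cost of its $2N-1$ entries is
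\begin{equation}\label{H}
H=\sum_{k=1}^NJ(k/N)-I_1(b_N).
\end{equation}

\subsection{The two bounds}

\emph{Lower bound.} Suppose that every entry of $B$ is at most the corresponding entry of $\bar B$. Since $b$ is nondecreasing, row $k$ and column $k$ of $B$ both have sum at most $a_k+b_k\le r$. By the Cauchy--Schwarz inequality (Schur's test),
\[
\sum_i\Big(\sum_jB_{ij}y_j\Big)^2\le r\sum_{i,j}B_{ij}y_j^2\le r^2\sum_jy_j^2 ,
\]
so $\|B\|\le r$. In particular $\|\bar B\|\le r$. All types satisfy $\beta/2\le np\le n/c$, so $np\,\gamma(np)\le CN$. Independence and \eqref{onelow} give
\begin{equation}\label{lower}
\Prob[\cE]\ge(CN)^{-2N}e^{-nH}.
\end{equation}

\emph{Upper bound.} Set $\eta_N=0$ and $\mu_0=0$. On $\cE$ we have $y^TBy\le r|y|^2$ for all $y$. When $y$ is the indicator vector of $\{k,\dots,N\}$, this reads
\[
\sum_{i=k}^N(\xi_i+\eta_i-r)\le0 .
\]
Multiply by $\mu_k-\mu_{k-1}\ge0$ and sum over $k$ to get $\sum_i\mu_i(\xi_i+\eta_i-r)\le0$. Since $\mu_ir=\mu_i(a_i+b_i)$, it follows that on $\cE$
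\[
T:=\sum_{i=1}^N\mu_i(\xi_i-a_i)+\sum_{i=1}^{N-1}\mu_i(\eta_i-b_i)\le\mu_Nb_N\le1 .
\]
Let $D=\sum_{i,j}(B_{ij}-\bar B_{ij})^2$. Independence and \eqref{oneup} give
\begin{equation}\label{upper}
\Prob[\cE]\le\E\big[e^{nD}\mathbf 1_\cE\big]\le e^{2n}\,\E\,e^{nD-2nT}\le(4e^\beta)^Ne^{-nH}.
\end{equation}

Hence $\log\Prob[\cE]=-nH+O(N\log N)$, and it only remains to evaluate $H$.

\subsection{The rate function}

Let $\zeta\le x_+$, so that $a(1)+b(1)=r$. The sum of the two equations \eqref{profile} can be written as
\begin{equation}\label{A}
A:=(a+b)(a+b+\mu)=2s+\alpha+2ab .
\end{equation}
At $s=1$ put $w=a-b\in[0,r)$. Then $A=2+\alpha+(\zeta-w^2)/2$, while $Aw=\alpha r$ by \eqref{slack}. So $w$ is the root of \eqref{cubic}, and the values of $a,b,\mu$ at $s=1$ are those in \eqref{star}.

Put $\ell_a=\log\frac{s+\alpha}{a^2}=\log(1+\mu/a)$ and $\ell_b=\log\frac s{b^2}=\log(1+\mu/b)$. Using \eqref{profile} and $\log(1+u)\le u$, we find
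\begin{equation}\label{J}
0\le J=(s+\alpha)\ell_a+s\ell_b-\mu r\le2\mu^2\le C .
\end{equation}
If $\zeta=x_+$, then $\mu$, $J$, $H$ and \eqref{Phi} all vanish and we are done. Otherwise $\mu>0$ exactly on an interval $(s_0,1]$, and $J=0$ outside it. On this interval the profile is smooth by the implicit function theorem, and
\begin{equation}\label{diff}
a'+b'=0,\qquad(2a+\mu)a'+a\mu'=1,\qquad(2b+\mu)b'+b\mu'=1 .
\end{equation}
Hence $[(s+\alpha)\ell_a]'=\ell_a+1-2(a+\mu)a'=\ell_a+a\mu'-\mu a'$, and likewise $[s\ell_b]'=\ell_b+b\mu'-\mu b'$. With $K=(s+\alpha)\ell_a-\alpha\log(1+\mu/r)-\mu b$ we obtain
\begin{equation}\label{three}
J'=\ell_a+\ell_b,\qquad K'=\ell_a,\qquad(\mu^2ab)'=\mu r .
\end{equation}
The second identity uses $\alpha/(r+\mu)=a-b$. For the third, add the last two equations of \eqref{diff} with weights $\mu b$ and $\mu a$.

The first identity shows that $J$ is nondecreasing. Comparing the sum \eqref{H} with an integral, we get
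\begin{equation}\label{riemann}
\Big|H-N\int_0^1J(s)\,ds\Big|\le J(1)\le C .
\end{equation}
The three identities together show that $G=sJ+\alpha K-\mu^2ab$ satisfies $G'=2J$. Also $G\to0$ as $s\downarrow s_0$. Indeed, if $s_0>0$ then $\mu\to0$, and if $s_0=0$ then $b\to0$ and $a\to r$ while $\mu$ stays bounded. Therefore $2\int_0^1J\,ds=G(1)$. At $s=1$ we have $r+\alpha b=a+(1+\alpha)b=ab(r+2\mu)$, which turns $G(1)$ into the right side of \eqref{Phi}. Thus
\begin{equation}\label{intJ}
\int_0^1J(s)\,ds=\Phi_-(x_+-\zeta;c).
\end{equation}
Equations \eqref{lower}, \eqref{upper}, \eqref{riemann} and \eqref{intJ} prove \eqref{main} with error $O(N\log N)$. The upper bound already has error $O(N)$, and the Appendix gives the same for the lower bound.

\subsection{The constrained spectral density}

We now prove Theorem 2. Dividing \eqref{upper} by \eqref{lower} and applying Jensen's inequality gives
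\[
\E[D\mid\cE]\le C\log N .
\]
On $\cE$ both $B$ and $\bar B$ have norm at most $r$. Replacing one factor at a time, we get for each integer $m\ge1$
\[
\frac1N\big|\tr(B^TB)^m-\tr(\bar B^T\bar B)^m\big|\le2m\,r^{2m-1}\sqrt{D/N},
\]
and the conditional mean of the right side tends to $0$.

The $k$th diagonal entry of $(\bar B^T\bar B)^m$ is at most $\zeta^m$, and it involves only the $a_i,b_i$ with $|i-k|\le m$. As $k/N\to s\in(0,1)$, it therefore tends to the value for constant entries, which is $\frac1\pi\int_0^\pi|a(s)+b(s)e^{i\theta}|^{2m}d\theta$. All spectra lie in $[0,\zeta]$, so convergence of moments implies weak convergence. By dominated convergence, the conditioned spectral distribution tends to $\int_0^1\omega_s\,ds$, where $\omega_s$ is the law of $|a+be^{i\theta}|^2$ for uniform $\theta$. This is the arcsine law
\[
\omega_s(x)=\frac1{\pi\sqrt{(R-x)(x-L)}}\quad\text{on }(L,R),\qquad L=(a-b)^2,\quad R=(a+b)^2 .
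\]
The intervals $(L,R)$ grow with $s$, and they shrink to a point as $s\to0$.

To do the integral over $s$, we check that for $L<x<R$ and $s\ne s_0$,
\begin{equation}\label{F}
\omega_s(x)=\partial_sF,\qquad F(s,x)=\frac{A-x}{2\pi x}\sqrt{\frac{x-L}{R-x}} .
\end{equation}
Where $\mu=0$ we have $A=R$, so $F=\sqrt{(R-x)(x-L)}/(2\pi x)$. There $(R-x)(x-L)=-x^2+(4s+2\alpha)x-\alpha^2$, and \eqref{F} follows. Where $\mu>0$ we have $R=\zeta$, $A=2s+\alpha+(\zeta-L)/2$ and $L=\alpha^2\zeta/A^2$, by \eqref{slack} and \eqref{A}. Hence $A'=2A/(A-L)$ and $L'=-4L/(A-L)$, so
\[
\partial_s\log F=\frac2{A-L}\Big[\frac A{A-x}+\frac L{x-L}\Big]=\frac{2x}{(A-x)(x-L)} ,
\]
which is again \eqref{F}.

With at most one exception, each $x\in(w^2,\zeta)$ enters the interval $(L,R)$ at some $s_x>0$. Either $x=L(s_x)$, or $x=R(s_x)<\zeta$, in which case $\mu=0$ near $s_x$. In both cases $F(s,x)\to0$ as $s\downarrow s_x$. Therefore $\int_0^1\omega_s(x)\,ds=F(1,x)=\hat f(x)$, and Theorem 2 is proved.

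\section{Comparison with the Coulomb Gas Results}\label{sec:compare}

This section is not needed for the proofs. It confirms that Theorems 1 and 2 reproduce the formulas of \cite{VMB}.

\subsection{Square matrices}

For $c=1$ we have $w=0$, $a_*=b_*=r/2$ and $\mu_*=(4-\zeta)/(2r)$. Equations \eqref{Phi} and \eqref{density} become
\[
\Phi_-(x;1)=\log\frac4{4-x}-\frac x4-\frac{x^2}{32},\qquad
\hat f(x)=\frac{\zeta/2+2-x}{2\pi\sqrt{x(\zeta-x)}},
\]
as in \cite{VMB}. In particular $\frac12\Phi_-(3;1)=\log2-\frac{33}{64}$.

\subsection{Rectangular matrices}

For $c<1$, the cubic \eqref{cubic} is the one found in \cite{VMB} and $w$ is its smaller positive root. Since $r(r+\mu_*)=\alpha\sqrt\zeta/w$, the two densities agree. The rate function is given there as $S(\zeta)-S(x_+)$, where
\[
S(\zeta)=\int(x-\alpha\log x)\hat f(x)\,dx-\iint\log|x-y|\,\hat f(x)\hat f(y)\,dx\,dy .
\]
The arcsine law satisfies the classical identities
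\[
\int y\,\omega_s(y)\,dy=a^2+b^2,\qquad\int\log y\;\omega_s(y)\,dy=\log a^2,\qquad
\int\log|x-y|\,\omega_s(y)\,dy=\log(ab)\quad(L\le x\le R).
\]
Because the supports are nested, the integral of $\log|x-y|$ against $\omega_s(x)\omega_{s'}(y)$ equals $\log(ab)$ evaluated at $\max(s,s')$. Substituting $\hat f=\int_0^1\omega_s\,ds$ gives
\[
S(\zeta)=\int_0^1\big[a^2+b^2-(s+\alpha)\log a^2-s\log b^2\big]\,ds .
\]
The integrand differs from $J(s)$ by a term independent of $\zeta$, and $J\equiv0$ when $\zeta=x_+$. By \eqref{intJ}, $S(\zeta)-S(x_+)$ is exactly our $\Phi_-$. Table \ref{tab} compares some values.

\begin{table}[htb]
\begin{tabular}{|c|c|c|c|c|}
\hline
$c$&$\zeta$&$w$&$\Phi_-$ from \eqref{Phi}&magnitude reported in \cite{VMB}\\
\hline
0.1&14&2.1450&0.0367&0.03666\\
0.1&10&2.0467&0.4758&0.475802\\
0.2&5&1.1392&0.4492&0.449162\\
1&1&0&0.3550&0.355044\\
\hline
\end{tabular}
\caption{The rate function $\Phi_-(x_+-\zeta;c)$. In the last three rows the barrier is at the mean eigenvalue.\label{tab}}
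\end{table}

\section{Conclusions}\label{sec:concl}

In bidiagonal form, the cost of order $N^2$ for pushing $\lambda_{\max}$ into the bulk is a sum of $2N-1$ costs of independent entries. The two elementary bounds match because the optimal profile is monotone. Monotonicity of $b$ controls the column sums in the lower bound, and monotonicity of $\mu$ makes the weights in the upper bound nonnegative. The same two bounds show that the conditioned matrix stays close to a deterministic one, which gives the constrained density.

The method depends on the independence of the entries in \eqref{B}. It does not replace potential theory for general confining potentials, and we have not determined the coefficient of the $O(N)$ term.

\appendix*
\section{The lower bound with error $O(N)$}

We show that $\Prob[\cE]\ge e^{-nH-CN}$ for $\zeta\le x_+$, which completes the proof of Theorem 1. To do so we let an entry exceed its profile value when its neighbours compensate. The parametrization is a form of Wall's chain sequences \cite{Wall}.

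List the entries $\xi_1,\eta_1,\xi_2,\dots,\xi_N$ as $x_1,\dots,x_m$, where $m=2N-1$. Let $p_j$ be their types and $v_j$ the corresponding entries of $\bar B$. Then $v_j+v_{j+1}\le r$ and $j/(2N)\le p_j\le1/c$. By \eqref{profile}, $v_j\ge p_j/(r+\mu_*)\ge\kappa j/N$, where $\kappa=1/(2r+2\mu_*)\ge1/C$.

Let $t=(t_1,\dots,t_m)$ range over the box $|t_j|\le\delta_j:=\kappa j/(4N^{3/2})$. Put $t_{m+1}=0$ and
\begin{equation}\label{chain}
x_j^2=(v_j+t_j)(v_j-t_{j+1}).
\end{equation}
Both $|t_j|$ and $|t_{j+1}|$ are at most $v_j/(2\sqrt N)$, so both factors are positive. For $y\in\mathbb R^{m+1}$,
\[
2\sum_{j=1}^mx_jy_jy_{j+1}\le\sum_{j=1}^m\big[(v_j+t_j)y_j^2+(v_j-t_{j+1})y_{j+1}^2\big]\le r|y|^2 ,
\]
because $t_2,\dots,t_m$ cancel and $t_1\le v_2$. The left side is $2u^TBz$ with $u=(y_2,y_4,\dots)$ and $z=(y_1,y_3,\dots)$. So every matrix of the form \eqref{chain} lies in $\cE$.

The map $t\mapsto(\log x_j^2)_{j\le m}$ is triangular and injective, with Jacobian $\prod_j(v_j+t_j)^{-1}\ge(2r)^{-m}$. By \eqref{law}, the variables $\log x_j^2$ have joint density $\prod_je^{-nI_{p_j}(x_j)}/\gamma(np_j)$.

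For $t$ uniform in the box, $x_j^2$ has mean $v_j^2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, the mean of $\log(x_j^2/v_j^2)$ is at least $-1/(2N)$. Hence the mean of $nI_{p_j}(x_j)$ is at most $nI_{p_j}(v_j)+\beta/(4c)$. Jensen's inequality on the box gives
\[
\Prob[\cE]\ge e^{-nH}\prod_{j=1}^m\frac{\delta_j\,e^{-\beta/(4c)}}{r\,\gamma(np_j)} .
\]
By Stirling's formula $\gamma(np_j)\le\gamma(\beta j/4)\le C/\sqrt j$, so the $j$th factor is at least $(j/N)^{3/2}/C$. Finally $\prod_{j\le m}(j/N)=m!/N^m\ge e^{-m}$, and the claim follows.

\end{document}
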